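# Sharp Limits on Undercutting the Matrix Balancing Budget with Static Curing in Directed Networks

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper determines how much of the curing budget prescribed by matrix balancing can be saved when the mean-field susceptible-infected-susceptible model is replaced by the exact Markov model. We consider strongly connected directed networks on $N$ nodes, all initially infected, with infection rates and unit curing costs at most one and with curing rates constant in time. If the mean extinction time must be at most $T\ge1$, where $\log T=o(N)$, the largest saving over all such networks is $(1+o(1))N^2/\log(N/\log(NT))$. For polynomial deadlines, balancing is therefore asymptotically optimal whenever its budget is much larger than $N^2/\log N$. At that scale the conclusion fails: on some unweighted tournaments, almost the entire budget is unnecessary. The analysis rests on a weighted core number which, after a perturbation of the curing rates, bounds the extinction time from both sides.**

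## I. Introduction

Mai and Battou [1] gave an asynchronous distributed algorithm for matrix balancing and, building on [2], used it to allocate curing resources in a directed network. The algorithm finds the cheapest curing rates for which the growth rate $\lambda_c$ of the mean-field susceptible-infected-susceptible (SIS) model is nonpositive. We call their cost $G^*$ the *balancing budget*.

The mean-field model approximates a Markov chain with $2^N$ states, and that chain may die out quickly even when $\lambda_c>0$. This paper asks how far the allocation in [1] can consequently be improved. The question concerns the output of the algorithm, so its convergence rate plays no role.

*Our Contributions:* Choose units so that infection rates and unit costs are at most one. Curing rates are static, and all nodes are infected initially. For a deadline $T\ge1$, let $W=\log(N/\log(NT))$ and suppose that $W$ is large. For polynomial deadlines, $W\sim\log N$.

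(i) We prove that on every strongly connected network, any allocation with mean extinction time at most $T$ has $\lambda_c\le N/(W-4\log W)$ and saves at most $N^2/(W-4\log W)$. No symmetry or expansion is assumed.

(ii) We construct unweighted tournaments that attain both bounds asymptotically, *including the leading constant*. We also find a transition in the worst case for polynomial deadlines. Among weighted networks with unit costs and $G^*\ge N^2/(a\log N)$, the smallest true budget is asymptotic to $(1/a-1)N^2/\log N$ for $a<1$, and is $N^{3-a+o(1)}$ for $1<a\le2$.

(iii) We introduce a weighted core number that gives lower and upper bounds on the extinction time of each individual network, for slightly decreased and increased curing rates, respectively.

The bounds in (i) are informative only for dense networks. By (ii), this cannot be avoided: a balancing budget of about $N^2/W$ does not guarantee that any fixed fraction of it is needed.

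Section II discusses earlier work, and Section III sets up the problem. Section IV states the main result and proves the lower bounds. Section V treats extinction, and Section VI gives the extremal examples.

## II. Related Work

The mean-field model was analyzed in [3], and optimal allocation for it on directed networks was studied in [4], [2], [1]. Recent running time bounds for balancing appear in [5].

For the exact model on undirected graphs, Ganesh, Massoulié and Towsley [6] gave a spectral condition for fast extinction and an isoperimetric condition for long survival. The closest predecessor of our work is by Borgs, Chayes, Ganesh and Saberi [7]. They showed that curing in proportion to degree suffices on undirected graphs and is optimal within a constant factor on expanders. Lower bounds for state-dependent curing on bounded-degree graphs are given in [8].

For directed networks, [9] gives a sufficient condition for extinction that improves on the mean-field one. Extinction times in populations structured by types or degrees are studied in [10], [11]. We know of no earlier sharp bound on the error of the mean-field threshold, or of its budget, that is uniform over directed networks.

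Several ideas below come from elsewhere. Mollison [12] observed that a deterministic epidemic can be sustained by a tiny fraction of an individual, which is the mechanism in our examples. Brunet and Derrida [13] modeled such effects by a cutoff in the mean-field equation. Nearly triangular matrices with small corner entries are familiar difficult cases for balancing [14]. Our cores extend those of Seidman [15], and for undirected graphs a relation between cores and the spectral radius appears in [16]. The exponential and product test functions that we use are standard.

## III. Preliminaries

### A. Notation and terminology

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. Vector inequalities are entrywise. For $S\subseteq\mathcal V$, we write $\mathbf 1_S$ for its indicator vector and $v(S)=\sum_{i\in S}v_i$. Logarithms are natural, and constants in $O(\cdot)$ are absolute. A tournament has exactly one directed edge between any two nodes.

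### B. Problem Statement and Balancing Reformulation

Node $j$ infects node $i$ at rate $\beta_{ij}$. Node $i$ is cured at rate $\delta_i\ge0$, at cost $w_i\delta_i$. Every network in this paper satisfies the following.

*Assumption 1:* The matrix $B=[\beta_{ij}]\in[0,1]^{N\times N}$ is irreducible with zero diagonal, and $\mathbf w\in(0,1]^N$.

The infected set $\xi_t\subseteq\mathcal V$ is the Markov chain with generator

$$\mathcal Lf(\xi)=\sum_{j\in\xi}\Big[\delta_j\big(f(\xi\setminus j)-f(\xi)\big)+\sum_{i\notin\xi}\beta_{ij}\big(f(\xi\cup i)-f(\xi)\big)\Big].\tag{1}$$

Let $\tau(\boldsymbol\delta)\in(0,\infty]$ be the mean time to reach $\emptyset$ from $\xi_0=\mathcal V$. Define the *true budget* and the *lifetime exponent* by

$$U_T=\inf\{\mathbf w^{\mathsf T}\boldsymbol\delta\mid\tau(\boldsymbol\delta)\le T\},\qquad \Lambda(\boldsymbol\delta)=\log\big(2+4N^2\tau(\boldsymbol\delta)\big).$$

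For $N\ge6$ and $T\ge1$,

$$\tau(\boldsymbol\delta)\le T\quad\Rightarrow\quad\Lambda(\boldsymbol\delta)\le3\log(NT).\tag{2}$$

Let $\lambda_c(\boldsymbol\delta)$ be the largest real part of an eigenvalue of $B-\mathrm{diag}(\boldsymbol\delta)$. By the Perron–Frobenius theorem, it is itself an eigenvalue, with positive left and right eigenvectors. The balancing budget is $G^*=\min\{\mathbf w^{\mathsf T}\boldsymbol\delta\mid\boldsymbol\delta\ge\mathbf 0,\ \lambda_c(\boldsymbol\delta)\le0\}$. We use two known facts.

*Lemma 1:*

(i) ([1], [2]) $G^*$ is the minimum over $\mathbf u>\mathbf 0$ of $G(\mathbf u)=\sum_{i,j}w_i\beta_{ij}u_j/u_i$. A vector $\mathbf u^*$ is a minimizer exactly when each row sum of $[w_i\beta_{ij}u_j^*/u_i^*]$ equals the corresponding column sum. Then $\delta_i^*=\sum_j\beta_{ij}u_j^*/u_i^*$ is an optimal profile.

(ii) ([17]) The function $\lambda_c$ is convex in $\boldsymbol\delta$.

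In particular, $G^*\le G(\mathbf 1)\le N^2$. Adding $\max\{\lambda_c,0\}$ to every curing rate makes any profile feasible for the mean-field problem, so

$$G^*-\mathbf w^{\mathsf T}\boldsymbol\delta\le N\max\{\lambda_c(\boldsymbol\delta),0\}.\tag{3}$$

Our problem is the following:

*Find the largest possible value of $G^*-U_T$ over networks with $N$ nodes.*

### C. Cores

For $h>0$, a nonzero vector $\mathbf v\in[0,1]^N$ is an *$h$-core* for $\boldsymbol\delta$ if

$$(B^{\mathsf T}\mathbf v)_j\ge\delta_jv_j+h\qquad\text{whenever }v_j>0.\tag{4}$$

The *core number* $\Theta(\boldsymbol\delta)$ is the supremum of all $h$ for which an $h$-core exists, or zero if there is none. For an unweighted network and $\boldsymbol\delta=\mathbf 0$, it is the largest minimum out-degree of an induced subgraph.

## IV. Main Result and Survival Analysis

### A. The Largest Saving

*Theorem 1:* There is an absolute constant $W_0$ such that the following hold whenever $T\ge1$ and $W:=\log(N/\log(NT))\ge W_0$.

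(a) On every network, every profile with $\tau(\boldsymbol\delta)\le T$ satisfies

$$\lambda_c(\boldsymbol\delta)\le\frac{N}{W-4\log W},\qquad G^*-\mathbf w^{\mathsf T}\boldsymbol\delta\le\frac{N^2}{W-4\log W}.$$

(b) On some tournament with unit rates and costs, the uniform profile $\boldsymbol\delta=(2N/W^2)\mathbf 1$ satisfies $\tau(\boldsymbol\delta)\le T$ and

$$\lambda_c(\boldsymbol\delta)\ge\frac{N}{W+27\log W},\qquad G^*-\mathbf 1^{\mathsf T}\boldsymbol\delta\ge\frac{N^2}{W+27\log W}.$$

The profile in (b) costs only an $O(1/W)$ fraction of $G^*$. We prove (b) in Section VI. Part (a) follows from the next result, which bounds the lifetime in terms of the mean-field growth rate.

*Theorem 2:* Suppose that $\lambda_c(\boldsymbol\delta)\ge N/R$ with $R\ge1$, and let $Q=R+1$. Then

$$\Lambda(\boldsymbol\delta)\ge\frac{Ne^{-Q}}{2Q^3}.\tag{5}$$

If also $\mathbf 1^{\mathsf T}\boldsymbol\delta\le\rho N^2$ for some $\rho>0$, then

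$$\Lambda(\boldsymbol\delta)\ge\frac{N}{128\,Q^7}\min\Big\{1,\frac{e^{-Q}}{\rho}\Big\}.\tag{6}$$

By (3), a budget shortfall of $\epsilon N^2$ allows $R=1/\epsilon$. Example 1 will show that the resulting factor $e^{-1/\epsilon}$ is necessary.

### B. Survival Analysis

We need two lemmas. The first extracts a core from a Perron vector.

*Lemma 2:* If $\lambda_c(\boldsymbol\delta)\ge\lambda>0$, then $\boldsymbol\delta$ has an $h$-core with $h=\lambda e^{-N/\lambda}$.

*Proof:* Scale the positive left eigenvector $\mathbf u$ so that $u(\mathcal V)=\lambda$. Then

$$\lambda\ge(B^{\mathsf T}\mathbf u)_j\ge(\delta_j+\lambda)u_j\quad\text{for all }j,$$

so $\mathbf u\le\mathbf 1$. Relabel the nodes so that $u_1\le\dots\le u_N$, and put $s_k=h+\sum_{i\le k}u_i$. If $\lambda u_k<s_{k-1}$ held for every $k$, we would obtain the contradiction

$$\lambda<s_N\le h(1+1/\lambda)^N\le he^{N/\lambda}=\lambda.$$

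Hence $\lambda u_k\ge s_{k-1}$ for some $k$. Obtain $\mathbf v$ from $\mathbf u$ by setting the first $k-1$ entries to zero. For $j\ge k$,

$$(B^{\mathsf T}\mathbf v)_j\ge\delta_ju_j+\lambda u_k-\sum_{i<k}u_i\ge\delta_jv_j+h.\qquad■$$

The second lemma turns a drift condition into a long lifetime.

*Lemma 3:* Let $\kappa\in(0,1/2]$, $\mathbf v\in[0,1]^N$ and $0<H\le v(\mathcal V)$. Suppose that $\delta_jv_j\le N$ for all $j$ and

$$\sum_{j\in\xi}\delta_jv_j\le(1-\kappa)\sum_{j\in\xi}\sum_{i\notin\xi}\beta_{ij}v_i\quad\text{whenever }v(\xi)<H.\tag{7}$$

Then $\Lambda(\boldsymbol\delta)\ge\kappa H$. In particular, if $\boldsymbol\delta/(1-\kappa)$ has an $h$-core, then $\Lambda(\boldsymbol\delta)\ge\kappa h$.

*Proof:* Let $f(\xi)=e^{-\kappa v(\xi)}$. For $s\in[0,1]$ we have $e^{\kappa s}-1\le s(e^\kappa-1)$ and $1-e^{-\kappa s}\ge s(1-e^{-\kappa})$. Thus (1) gives

$$\mathcal Lf(\xi)\le(e^\kappa-1)f(\xi)\sum_{j\in\xi}\Big[\delta_jv_j-e^{-\kappa}\sum_{i\notin\xi}\beta_{ij}v_i\Big].$$

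When $v(\xi)<H$, this is nonpositive because $e^{-\kappa}\ge1-\kappa$. Otherwise it is at most $N^2e^{-\kappa H}$. By Dynkin's formula,

$$\mathbb P(\xi_t=\emptyset)\le\mathbb Ef(\xi_t)\le(1+N^2t)e^{-\kappa H}.$$

We may assume $\tau(\boldsymbol\delta)<\infty$. At $t=2\tau(\boldsymbol\delta)$, the left side is at least $1/2$ by Markov's inequality, which proves the first claim.

For the second claim, take $\mathbf v$ to be the core and $H=h$. Inequality (4) gives $v(\mathcal V)\ge h$ and $\delta_jv_j\le N$. It also gives (7) term by term, since $\sum_{i\notin\xi}\beta_{ij}v_i\ge(B^{\mathsf T}\mathbf v)_j-v(\xi)$. ■

*Proof of Theorem 2:* We first find a core with some slack, which gives (5). We then put extra weight on slowly cured nodes, which gives (6).

Step (i): Let $\kappa=1/(2Q^2)$, $\mu=\kappa N$ and $\boldsymbol\delta'=\boldsymbol\delta/(1-\kappa)$. By convexity and $\lambda_c(\mathbf 0)\le N$,

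$$N/R\le(1-\kappa)\lambda_c(\boldsymbol\delta')+\kappa N.$$

Since $N/R>\kappa N$, it follows that $\lambda_c(\boldsymbol\delta'+\mu\mathbf 1)\ge N/R-2\kappa N\ge N/Q$. Lemma 2 provides an $h$-core $\mathbf u$ for $\boldsymbol\delta'+\mu\mathbf 1$, with $h=Ne^{-Q}/Q$. On its support $S$,

$$(B^{\mathsf T}\mathbf u)_j\ge\frac{\delta_ju_j}{1-\kappa}+\mu u_j+h.\tag{8}$$

In particular, $\mathbf u$ is an $h$-core for $\boldsymbol\delta'$. Lemma 3 gives $\Lambda(\boldsymbol\delta)\ge\kappa h$, which is (5).

Step (ii): Define

$$d=\frac{2\rho N^2}{\mu},\qquad S_0=\{j\in S\mid\delta_j\le d\},\qquad z=\min\Big\{1,\frac h{2d}\Big\}.$$

We apply Lemma 3 to $\mathbf v=(\mathbf u+z\mathbf 1_{S_0})/2$ and $H=z\mu/4$.

The bound on $\mathbf 1^{\mathsf T}\boldsymbol\delta$ gives $|S\setminus S_0|\le\mu/2$. Inequality (8) at a largest entry of $\mathbf u$ gives $|S|>\mu$. Hence $|S_0|\ge\mu/2$ and $v(\mathcal V)\ge H$.

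Since $dz\le(1-\kappa)h$, inequality (8) also implies

$$2\delta_jv_j\le(1-\kappa)\big[(B^{\mathsf T}\mathbf u)_j-\mu u_j\big],\qquad j\in S.\tag{9}$$

Outside $S$ we have $v_j=0$, so $\delta_jv_j\le N$ for all $j$.

Now suppose that $v(\xi)<H$. Then $|\xi\cap S_0|<\mu/2$, so $|\xi\cap S|\le\mu$. Therefore

$$2\sum_{j\in\xi}\sum_{i\notin\xi}\beta_{ij}v_i\ge\sum_{j\in\xi\cap S}\big[(B^{\mathsf T}\mathbf u)_j-u(\xi)\big]\ge\sum_{j\in\xi\cap S}\big[(B^{\mathsf T}\mathbf u)_j-\mu u_j\big].$$

Together with (9), this proves (7). We conclude that

$$\Lambda(\boldsymbol\delta)\ge\kappa H=\frac{N}{16Q^4}\min\Big\{1,\frac{e^{-Q}}{8Q^3\rho}\Big\},$$

which implies (6). ■

*Proof of Theorem 1(a):* Let $R=W-4\log W$. For large $W_0$ we have $N\ge6$ and $1\le R\le W-1$. If $\lambda_c(\boldsymbol\delta)\ge N/R$, then (5) and $Ne^{-W}=\log(NT)$ give

$$\Lambda(\boldsymbol\delta)\ge\frac{W}{2e}\log(NT),$$

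contradicting (2). The bound on the saving follows from (3). ■

*Remark 1: (Comparison with Undirected Networks)* Savings of order $N^2/\log N$ at polynomial deadlines require asymmetry. Suppose that $B$ is symmetric and $s:=G^*-\mathbf w^{\mathsf T}\boldsymbol\delta>0$. Put $\kappa=s/(2G^*)$, $h=s/(4N)$ and $\boldsymbol\delta'=\boldsymbol\delta/(1-\kappa)$, so that $\mathbf w^{\mathsf T}\boldsymbol\delta'<G^*-s/2$. The function

$$\mathbf v^{\mathsf T}\big(B-\mathrm{diag}(\boldsymbol\delta')\big)\mathbf v-2h\,v(\mathcal V)$$

is positive at $v_i=\sqrt{w_i}$, because there $\mathbf v^{\mathsf T}B\mathbf v=G(\mathbf v)\ge G^*$. A maximizer over $[0,1]^N$ is therefore nonzero, and its first-order conditions make it an $h$-core for $\boldsymbol\delta'$. Lemma 3 gives $\Lambda(\boldsymbol\delta)\ge s^2/(8NG^*)$. By (2), the saving is at most $\sqrt{24N^3\log(NT)}$ for $N\ge6$ and $T\ge1$.

## V. Extinction Analysis

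The next theorem provides a converse to Lemma 3, up to a perturbation of the curing rates.

*Theorem 3:* There is an absolute constant $C$ with the following property. For every network, every profile $\boldsymbol\delta$ and every $\kappa\in[1/N,1/2]$, with $y=C\kappa^{-3}\log^2N$,

$$\tau\big((1-\kappa)\boldsymbol\delta\big)\ge\frac{e^{\kappa\Theta(\boldsymbol\delta)}-2}{4N^2},\qquad \tau\big((1+\kappa)\boldsymbol\delta+\kappa N\mathbf 1\big)\le\frac yN\,e^{y\Theta(\boldsymbol\delta)}.$$

The upper bound, and both examples in Section VI, rely on the following criterion.

*Lemma 4:* Let $h,\mu>0$ and $\mathbf 1=\mathbf q^0\ge\mathbf q^1\ge\dots\ge\mathbf q^K=\mathbf 0$. Put $Z_k=\{j\mid q_j^k<q_j^{k-1}\}$. Suppose that for every $k$ and every $j\in Z_k$,

$$(B^{\mathsf T}\mathbf q^k)_j\le\delta_jq_j^k+h\qquad\text{and}\qquad\sum_{i\in Z_k}\beta_{ij}\le\mu/2.\tag{10}$$

Then

$$\tau(\boldsymbol\delta+\mu\mathbf 1)\le\frac xN\,e^{2hx},\qquad\text{where }x=\frac{4KN}{\mu}\log\Big(2+\frac\mu h\Big).$$

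Since $\beta_{jj}=0$, the second condition in (10) holds whenever $|Z_k|\le\lceil\mu/2\rceil$.

*Proof:* We interpolate the sequence by a path, and then use the path as a test function.

Step (i): Let $h_0=\min\{h,\mu/4\}$, and let $g$ solve $\dot g=-h_0-\mu g/4$ with $g(0)=1$. It reaches zero at time

$$\frac4\mu\log\Big(1+\frac{\mu}{4h_0}\Big)\le\frac4\mu\log\Big(2+\frac\mu h\Big).$$

In stage $k$, set $q_j(t)=\min\{q_j^{k-1},\,q_j^k+g(t)\}$ while $g$ decreases from one to zero. Concatenating the stages gives a continuous, piecewise smooth path from $\mathbf 1$ to $\mathbf 0$ of duration $t_0\le x/N$. We claim that, except at finitely many times,

$$\dot q_j\ge(1-q_j)\big[(B^{\mathsf T}\mathbf q)_j-2h\big]-(\delta_j+\mu)q_j.\tag{11}$$

First suppose that $q_j$ is locally constant during stage $k$, so that $q_j=q_j^{k-1}$. If $q_j=1$, then (11) is clear. Otherwise, let $l<k$ be the latest stage with $j\in Z_l$. Then $q_j=q_j^l$ and $\mathbf q\le\mathbf q^l$, so (10) makes the right side of (11) nonpositive.

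Next suppose that $q_j$ is decreasing, so that $j\in Z_k$ and $q_j=q_j^k+g$. Since $\mathbf q\le\mathbf q^k+g\mathbf 1_{Z_k}$, condition (10) gives $(B^{\mathsf T}\mathbf q)_j\le(\delta_j+\mu/2)q_j+h$. The right side of (11) is then at most

$$-\frac\mu2q_j-(1-q_j)h_0\le-\frac\mu4q_j-h_0\le\dot g=\dot q_j.$$

This proves the claim.

Step (ii): Let $f_t(\xi)=\prod_{j\in\xi}(1-q_j(t))$, and let $\mathcal L$ be the generator for the profile $\boldsymbol\delta+\mu\mathbf 1$. By (1) and (11),

$$\begin{aligned}\mathcal Lf_t(\xi)&\ge\sum_{j\in\xi}f_t(\xi\setminus j)\big[(\delta_j+\mu)q_j-(1-q_j)(B^{\mathsf T}\mathbf q)_j\big]\\&\ge\partial_tf_t(\xi)-2hNf_t(\xi).\end{aligned}$$

The semigroup of $\mathcal L$ is nonnegative, so $e^{-2hNt}e^{(t_0-t)\mathcal L}f_t$ is entrywise nonincreasing in $t$. Here $f_0$ is the indicator of the empty state, and $f_{t_0}\equiv1$. Thus, from every initial state,

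$$\mathbb P(\xi_{t_0}=\emptyset)\ge e^{-2hNt_0}.$$

Repeating over successive intervals of length $t_0$ gives $\tau(\boldsymbol\delta+\mu\mathbf 1)\le t_0e^{2hNt_0}$. ■

*Proof of Theorem 3:* The lower bound follows from the last claim of Lemma 3.

For the upper bound, let $h_1=\Theta(\boldsymbol\delta)+N^{-4}$ and $\hat{\boldsymbol\delta}=(1+\kappa)\boldsymbol\delta$. Start from $\mathbf q=\mathbf 1$. There is no $h_1$-core for $\boldsymbol\delta$. Hence, as long as $\mathbf q\ne\mathbf 0$, some $j$ has $q_j>0$ and $(B^{\mathsf T}\mathbf q)_j<\delta_jq_j+h_1$. Make one of two moves:

- If $(B^{\mathsf T}\mathbf q)_j\le2h_1$, set $q_j$ to zero.
- Otherwise $\delta_j>0$, and we set $q_j$ to $((B^{\mathsf T}\mathbf q)_j-h_1)/\hat\delta_j$.

After either move, $(B^{\mathsf T}\mathbf q)_j\le\hat\delta_jq_j+2h_1$. Moves at other nodes preserve this inequality.

A move of the second kind divides $q_j$ by more than $1+\kappa$ and leaves $\hat\delta_jq_j\in[N^{-4},N]$. Each node therefore moves $O(\kappa^{-1}\log N)$ times, and the procedure ends at $\mathbf 0$.

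Put $\mu=\kappa N$ and group consecutive moves into stages of $\lceil\mu/2\rceil$ moves, the last stage possibly being shorter. Lemma 4 applies to $\hat{\boldsymbol\delta}$ with $h=2h_1$ and $K=O(\kappa^{-2}\log N)$. Thus $x=O(\kappa^{-3}\log^2N)$. Since $\kappa\ge1/N$, we have $xN^{-4}=O(1)$, and the bound follows. ■

*Remark 2: (Optimality of Balancing)* The balancing profile has $\Theta(\boldsymbol\delta^*)=0$. Indeed, a core $\mathbf v$ would make $\mathbf v^{\mathsf T}(B-\mathrm{diag}(\boldsymbol\delta^*))$ nonnegative and nonzero, although its product with $\mathbf u^*>\mathbf 0$ vanishes. Theorem 3 with $\kappa=N^{-1/4}$ then gives mean extinction time $o(1)$ at cost at most $G^*+2N^{7/4}$. Together with Theorem 1(a), this shows that $U_T/G^*\to1$ along any sequence of networks and deadlines $T\ge1$ with $G^*W/N^2\to\infty$.

## VI. Extremal Examples

All costs in this section equal one.

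*Example 1:* Let $R\ge4$, $N\ge R^2$ and $n=\lfloor N/R^2\rfloor$. Write $k_{ij}=(i-j)\bmod N$ and define

$$\beta_{ij}=\begin{cases}1,&i>j\text{ and }n\le k_{ij}\le N-n,\\ e^{-R},&i<j\text{ and }n\le k_{ij}\le N-n,\\0,&\text{otherwise.}\end{cases}$$

The network is strongly connected because the steps $n$ and $n+1$ generate the integers modulo $N$.

For $u_i=e^{Ri/N}$, each nonzero entry $\beta_{ij}u_j/u_i$ equals $e^{-Rk_{ij}/N}$. The scaled matrix is circulant and hence balanced. By Lemma 1, $\boldsymbol\delta^*=\sigma\mathbf 1$ and $G^*=N\sigma$, where

$$\sigma=\sum_{k=n}^{N-n}e^{-Rk/N}\ge\frac{N(1-e^{-R})}{R}-2n\ge N\Big(\frac1R-\frac3{R^2}\Big).\tag{12}$$

Now let $\rho\in(0,1]$, and apply Lemma 4 with $\boldsymbol\delta=\mathbf 0$, $\mu=\rho N$ and $h=Ne^{-R}$. Set the coordinates to zero in decreasing order, $n$ at a time. There are no edges within a stage, and each node sends total rate at most $h$ to earlier nodes, so (10) holds. Since $K\le3R^2$ and $\log(2+\rho e^R)\le R+1$,

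$$\tau(\rho N\mathbf 1)\le\frac{15R^3}{\rho N}\exp\Big(\frac{30R^3Ne^{-R}}{\rho}\Big).\tag{13}$$

If $R\ge20$ and $e^{-R}\le\rho\le R^{-2}$, then $\lambda_c(\rho N\mathbf 1)=\sigma-\rho N\ge N/(R+5)$. For such fixed $R,\rho$ and large $N$, inequality (13) shows that (6) is sharp up to a factor polynomial in $R$. The choice $\rho=R^{-2}$ shows the same for (5).

*Example 2:* Let $T$ and $W$ be as in Theorem 1. For large $W_0$ we have $N\ge e^W$. Put

$$m=\lceil N/W^8\rceil,\qquad b=\lceil Ne^{-W}\rceil,\qquad\mu=N/W^2.$$

Then $m\le2N/W^8$, $b\le2\log(NT)$ and $1\le b\le m\le\mu/4$.

Let $Y$ consist of the first $m$ nodes and $X$ of the last $m$ nodes. Let $\mathcal M$ consist of the remaining $M=N-2m$ nodes. Start with the transitive tournament, in which $j$ infects $i$ exactly when $j<i$. Then reverse the edges of a $b$-regular bipartite graph between $Y$ and $X$.

All edges from $Y$ to $\mathcal M$ and from $\mathcal M$ to $X$ remain, and every node of $X\cup Y$ lies on a reversed edge. The resulting tournament is therefore strongly connected.

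*Proof of Theorem 1(b):* We show that Example 2 has a large balancing budget, and then that it is cheap to cure.

Step (i): Let $\mathbf u$ minimize $G$. Put $S_\pm=\sum_{i\in\mathcal M}u_i^{\pm1}$ and $P=S_+S_-$. Keep only the terms of $G$ from the edges $\mathcal M\to X$, $X\to Y$ and $Y\to\mathcal M$. The arithmetic–geometric mean inequality gives

$$N^2\ge G^*\ge\sum_{j\in X,\,i\in Y}\beta_{ij}\Big(\frac{S_+}{bu_j}+\frac{u_j}{u_i}+\frac{u_iS_-}{b}\Big)\ge3m(bP)^{1/3}.$$

Hence $P\le N^6/(m^3b)\le N^2W^{24}e^W$.

Let $F$ be the sum of $u_j/u_i$ over all pairs $j<i$ in $\mathcal M$. Consider Example 1 on the node set $\mathcal M$, with $R=W+26\log W$. Its objective at the restriction of $\mathbf u$ is at most $F+e^{-R}P$. By (12),

$$G^*\ge F\ge M^2\Big(\frac1R-\frac3{R^2}\Big)-\frac{N^2}{W^2}=\frac{N^2}{R}-O\Big(\frac{N^2}{W^2}\Big).$$

The profile $2\mu\mathbf 1$ costs $2N^2/W^2$. For large $W$, it therefore saves at least $N^2/(W+27\log W)$. The bound on $\lambda_c$ follows from (3).

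Step (ii): Apply Lemma 4 with $\boldsymbol\delta=\mu\mathbf 1$ and $h=2mb/\mu$, using the following stages.

- Lower all coordinates in $X$ to $2b/\mu$. For $j\in X$, we then have $(B^{\mathsf T}\mathbf q)_j\le b+2mb/\mu\le2b=\mu q_j$.
- Set the coordinates outside $X$ to zero in decreasing order, $\lceil\mu/2\rceil$ at a time. After the stage containing $j$, all nodes that $j$ can infect have coordinate zero or lie in $X$. Thus $(B^{\mathsf T}\mathbf q)_j\le h$.
- Set the coordinates in $X$ to zero.

Each stage changes at most $\lceil\mu/2\rceil$ coordinates, so (10) holds.

We have $K\le2W^2+3$ and $\mu/h\le W^4e^W$, which give $x=O(W^5)$. Also $h\le8W^{-6}\log(NT)$, so $2hx\le\frac12\log(NT)$ for large $W$. Since $N\ge e^W$ and $T\ge1$,

$$\tau(2\mu\mathbf 1)\le O(W^5)\sqrt{T/N}\le T.\qquad■$$

Finally, Example 1 and Theorem 2 show how small the true budget can be on either side of the scale $N^2/\log N$.

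*Corollary 1:* Fix $a>0$, and let $T=T_N\ge1$ satisfy $\log(NT)=N^{o(1)}$. Let $\underline U(a)$ be the infimum of $U_T$ over all weighted $N$-node networks with unit costs and $G^*\ge N^2/(a\log N)$. As $N\to\infty$,

$$\underline U(a)=\begin{cases}(1/a-1+o(1))\,N^2/\log N,&0<a<1,\\ N^{3-a+o(1)},&1<a\le2.\end{cases}$$

*Proof:* First let $a<1$. The lower bound follows from Theorem 1(a), since $W\sim\log N$.

For the upper bound, fix $\eta>0$ and use two components. The first is a complete graph on $m$ nodes, where $m^2\sim(1/a-1+\eta)N^2/\log N$. Its balancing budget is $m(m-1)$. By Remark 2, it can be cured in mean time $o(1)$ at cost $(1+o(1))m^2$.

The second component is Example 1 on $N-m$ nodes, with $R=\log N+6\log\log N$ and $\rho=R^{-2}$. By (12), its balancing budget is at least $(1-o(1))N^2/\log N$. By (13), it is cured in mean time $o(1)$ at cost $O(N^2/\log^2N)$.

Join the components by one edge in each direction. By Lemma 1(i), the balancing budget of the result is at least the sum of the two budgets, and so exceeds $N^2/(a\log N)$. All curing rates are positive, so the mean extinction time of this finite chain is continuous in the rates of the new edges. At rate zero it is at most the sum of the two mean times, so it stays below one for small enough rates. Letting $\eta\to0$ proves the first case.

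Now let $1<a\le2$ and fix $\eta\in(0,a-1)$. Take Example 1 with $R=a\log N-4$ and $\rho=N^{1-a+\eta}$. For large $N$, inequality (12) gives $G^*\ge N^2/(R+4)=N^2/(a\log N)$, and (13) gives $\tau=o(1)$. Hence $\underline U(a)\le N^{3-a+\eta}$.

Conversely, consider any profile of cost at most $N^{3-a-\eta}$ on a network with $G^*\ge N^2/(a\log N)$. By (3), for large $N$ it has $\lambda_c\ge N/R$ with $R=(a+\eta/2)\log N$. Inequality (6) with $\rho=N^{1-a-\eta}$ gives $\Lambda\ge N^{\eta/2-o(1)}$. By (2), the profile misses the deadline. Since $\eta$ is arbitrary, the second case follows. ■
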